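\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\Gh}{\hat{\Gamma}}
\newcommand{\Gopt}{\hat{\Gamma}^{\mathrm{opt}}}
\newcommand{\Es}{E_{\mathrm{super}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Coordinate Descent Is Asymptotically Optimal\\ for Learning Gaussian Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
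\maketitle

\begin{abstract}
This paper revisits $\ell_0$-penalized maximum likelihood estimation of a Gaussian Bayesian network with $m$ nodes from $n$ samples. Xu, Küçükyavuz, Shojaie, and Taeb showed that every coordinate-wise minimum of this non-convex problem has an asymptotically optimal objective value. We derive their theorem from one Cholesky factorization and one convexity inequality. The argument also lowers their bound on the optimality gap from $\cO(\sqrt{d_{\max}^2m^4\log m/n})$ to $\cO(m^2\log m/n)$, and it needs only $n\ge 16m$ samples. We include a short proof that their coordinate descent algorithm converges. We also show that the guarantee can fail when the algorithm is forbidden to examine some edges, and we determine the gap in that case.
\end{abstract}

\section{Introduction}

A Bayesian network describes the dependence among random variables through a directed acyclic graph (DAG). When the graph is unknown, score-based methods estimate it by optimizing a penalized likelihood over all DAGs. For linear Gaussian models, the $\ell_0$ penalty leads to an estimator with strong statistical guarantees \citep{vdGB}, but exact computation is practical only for small graphs.

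Larger problems are handled by local search. One line of work adds and removes edges greedily; \citet{CM} showed that, under the composition property, such searches reach a model containing the true distribution in the large-sample limit. Another line optimizes one parameter at a time \citep{FZ,AZ}. For the $\ell_0$ penalty, \citet{XKST} designed a coordinate descent algorithm and proved a quantitative optimality guarantee: with high probability, every coordinate-wise minimum scores within $\cO(\sqrt{d_{\max}^2m^4\log m/n})$ of the optimum. Here $d_{\max}$ is the largest in-degree in a graph of candidate edges.

Theirs is the only proof of this theorem that we know. It multiplies the fitted precision matrix by the sample covariance and shows, through four graph-theoretic cases, that the product is nearly triangular after a permutation. It then expands the log-determinant of the product. To control that expansion, it bounds the error of the fitted parameters by means of Brouwer's fixed point theorem.

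\textbf{Contributions:} We replace these steps by the following observation. Order the nodes so that a given coordinate-wise minimum is upper triangular. By Cholesky factorization, some upper triangular matrix \emph{in the same ordering} has the likelihood of the global optimum. Among upper triangular matrices, acyclicity is automatic and the loss is strongly convex. Since no single entry can lower the loss by more than the price of one edge, all entries together cannot lower it by much more than the price of $\binom m2$ edges. This is Lemma~\ref{lem:main}. It is deterministic and needs no bound on the fitted parameters. Probability enters only through the extreme eigenvalues of the sample covariance.

Both ingredients have antecedents. That all orderings attain the same Gaussian likelihood is well known; see \citet{vdGB} and \citet[Proposition~1]{YAZ}. Comparing the joint gain of many coordinates with the sum of their separate gains, through a smallest eigenvalue, is the idea behind the submodularity ratio bounds of \citet[Lemma~2.4]{DK} and \citet[Theorem~1]{EKDN} in variable selection. What we add is that the first fact lets the second bypass the DAG constraint. Apart from textbook linear algebra and calculus, the only result we use without proof is the standard bound on the singular values of a Gaussian matrix.

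One point of scope needs stating. \citet{XKST} word their theorem for the output of their algorithm, and prove it for coordinate-wise minima of the problem over all DAGs. The output is such a minimum when every edge is a candidate. With fewer candidates it need not be, and the conclusion can then be false (Proposition~\ref{prop:super}).

\section{Problem Setup}

Let $m\ge2$, and let $X\in\R^m$ satisfy $X={B^\star}^\T X+\epsilon$ with $\epsilon\sim\mathcal N(0,\Omega^\star)$. Here $\Omega^\star$ is diagonal and positive definite, and the support $E^\star$ of $B^\star$ is the edge set of a DAG. Then $X\sim\mathcal N(0,\Sigma^\star)$, where
\[
(\Sigma^\star)^{-1}=\Gamma^\star{\Gamma^\star}^\T,\qquad \Gamma^\star:=(I-B^\star)(\Omega^\star)^{-1/2}.
\]
We observe independent copies $X^{(1)},\dots,X^{(n)}$ and set $\Sh=n^{-1}\sum_i X^{(i)}{X^{(i)}}^\T$.

For $\Gamma\in\R^{m\times m}$, let $E(\Gamma)=\{(u,v):u\ne v,\ \Gamma_{uv}\neq0\}$ be its edge set. Call $\Gamma$ \emph{feasible} if its diagonal is positive and $E(\Gamma)$ is acyclic. The $\ell_0$-penalized maximum likelihood estimator $\Gopt$ solves
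\begin{equation}\label{eq:problem}
\min_{\Gamma\text{ feasible}} f(\Gamma):=\ell(\Gamma)+\lambda^2|E(\Gamma)|,
\qquad
\ell(\Gamma):=-2\sum_{v=1}^m\log\Gamma_{vv}+\tr(\Gamma^\T\Sh\Gamma).
\end{equation}

We use two properties of $\ell$. First, a feasible matrix is triangular after relabeling the nodes, so its determinant is the product of its diagonal entries. Hence
\begin{equation}\label{eq:invariance}
\ell(\Gamma)=-\log\det(\Gamma\Gamma^\T)+\tr(\Gamma\Gamma^\T\Sh)\qquad\text{for feasible }\Gamma,
\end{equation}
which depends only on $\Gamma\Gamma^\T$. Second, let $\Gamma$ and $\Gamma+\Delta$ have positive diagonals. Expanding the trace and using the convexity of $-\log$ gives
\begin{equation}\label{eq:convex}
\ell(\Gamma+\Delta)-\ell(\Gamma)\ \ge\ \langle\nabla\ell(\Gamma),\Delta\rangle+\tr(\Delta^\T\Sh\Delta),
\end{equation}
with equality if $\Delta$ has zero diagonal. Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

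\section{The Coordinate Descent Algorithm}\label{sec:algorithm}

We recall the algorithm of \citet{XKST}. Besides $\Sh$ and $\lambda>0$, it takes an ordering $O$ of the nodes, a positive integer $C$, a nonempty set $\Es\supseteq E^\star$ of candidate edges called the \emph{super-structure}, and an initial matrix with edges in $\Es$. The super-structure is \emph{complete} if it contains every $(u,v)$ with $u\ne v$. One loop visits the rows $u$ in the order $O$ and does the following in each row.
\begin{enumerate}
\item Replace $\Gamma_{uu}$ by the minimizer of $\ell$ in that entry.
\item For each $v$ with $(u,v)\in\Es$, in the order $O$, make an \emph{edge update}. If $u\to v$ would lie on a cycle, set $\Gamma_{uv}=0$. Otherwise, let $\gamma$ minimize $\ell$ in the entry $(u,v)$. Set $\Gamma_{uv}=\gamma$ if $\Sh_{uu}\gamma^2\ge\lambda^2$, and $\Gamma_{uv}=0$ if not.
\end{enumerate}
Replacing $\gamma$ by $0$ raises $\ell$ by $\Sh_{uu}\gamma^2$, so an edge update minimizes $f$ over the feasible values of its entry. The edge set is recorded after each edge update. Whenever a set has been recorded another $Cm^2$ times, the algorithm inserts a \emph{spacer step}, which minimizes $\ell$ in each nonzero entry in turn, including the diagonal ones. As in the analysis of \citet{XKST}, the loops are repeated indefinitely, and the \emph{solution} is the limit of the iterates.

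\section{Convergence and Optimality Guarantees}

\begin{definition}[Coordinate-wise minimum]
A feasible matrix is a \emph{coordinate-wise (CW) minimum} of \eqref{eq:problem} if no feasible change of a single entry lowers $f$.
\end{definition}

\subsection{Convergence}

\begin{theorem}\label{thm:convergence}
Let $\Sh$ be positive definite. For every ordering and initial matrix, the iterates converge to a feasible matrix at which $f$ cannot be lowered by a feasible change of one entry on the diagonal or in $\Es$. In particular, if $\Es$ is complete, the solution is a CW minimum.
\end{theorem}

Convergence is a separate theorem in \citet{XKST}, and its only role here is to connect the algorithm to CW minima. To keep the paper self-contained, we prove it in Appendix~\ref{app:convergence}.

\subsection{Optimality guarantees}

Let $d_{\max}\ge1$ be the largest in-degree in $\Es$. For an acyclic edge set $E$, let $\Gamma^\star_E$ minimize the population loss (that is, $\ell$ with $\Sigma^\star$ in place of $\Sh$) over feasible matrices with edges in $E$. We keep the assumption of \citet{XKST}.

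\begin{assumption}\label{ass}
There are constants $\underline\kappa,\bar\kappa>0$ such that, for every acyclic $E\subseteq\Es$, the singular values of $\Gamma^\star_E$ lie in $[\underline\kappa,\bar\kappa]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. If $n\ge16m$, then with probability at least $1-2e^{-n/32}$, every CW minimum $\Gh$ of \eqref{eq:problem} satisfies
\begin{equation}\label{eq:main}
0\le f(\Gh)-f(\Gopt)\le 9\,\frac{\bar\kappa^2}{\underline\kappa^2}\binom m2\lambda^2 .
\end{equation}
Consequently, when $\lambda^2=\cO(\log m/n)$:
\begin{enumerate}
\item $f(\Gh)-f(\Gopt)\to_P0$ as $n\to\infty$, for fixed $m$ and more generally for $m^2\log m=o(n)$;
\item if $n/\log n\ge c\,m^2\log m$ for a constant $c>0$, then with probability $1-\cO(1/n)$,
\[
0\le f(\Gh)-f(\Gopt)\le\cO(m^2\log m/n)\le\cO\Big(\sqrt{d_{\max}^2m^4\log m/n}\Big).
\]
\end{enumerate}
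\end{theorem}

Items 1 and 2 contain the two conclusions of \citet{XKST}. The proof rests on one lemma, in which $\diag(\Sh)$ denotes the diagonal part of $\Sh$ and $\succeq$ the positive semidefinite order.

\begin{lemma}\label{lem:main}
Suppose $\Sh\succeq\rho\diag(\Sh)\succ0$ with $0<\rho\le1$. Then every CW minimum $\Gh$ satisfies
\[
f(\Gh)-f(\Gopt)\le\binom m2\frac{\lambda^2}{\rho}.
\]
\end{lemma}

\begin{proof}
Relabel the nodes so that $\Gh$ is upper triangular, and put $G=\nabla\ell(\Gh)$. For $u<v$, adding $t$ to $\Gh_{uv}$ keeps the matrix upper triangular, hence feasible. It changes $\ell$ by $G_{uv}t+\Sh_{uu}t^2$, and it can create an edge only if $\Gh_{uv}=0$. Since $f$ cannot decrease,
\begin{equation}\label{eq:one}
G_{uv}t+\Sh_{uu}t^2\ \ge\ -\lambda^2\,\mathbf 1\{\Gh_{uv}=0\}\qquad\text{for all }t\in\R .
\end{equation}
This also holds for $u=v$, because minimality in a diagonal entry gives $G_{vv}=0$.

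By Cholesky factorization (with the indices in reverse order), there is an upper triangular $U$ with positive diagonal such that $UU^\T=\Gopt(\Gopt)^\T$. By \eqref{eq:invariance}, $\ell(U)=\ell(\Gopt)\le f(\Gopt)$. Let $\Delta=U-\Gh$. Applying \eqref{eq:convex} with $\Sh\succeq\rho\diag(\Sh)$, and then \eqref{eq:one} with $t=\rho\Delta_{uv}$, we obtain
\begin{equation}\label{eq:all}
\ell(U)-\ell(\Gh)\ \ge\ \sum_{u\le v}\Big(G_{uv}\Delta_{uv}+\rho\,\Sh_{uu}\Delta_{uv}^2\Big)\ \ge\ -\frac{\lambda^2}{\rho}\left(\binom m2-|E(\Gh)|\right).
\end{equation}
As $\rho\le1$, it follows that $f(\Gh)=\ell(\Gh)+\lambda^2|E(\Gh)|\le\ell(U)+\binom m2\lambda^2/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound holds because $\Gh$ is feasible. For the upper bound, we only need a value of $\rho$. The function $\Theta\mapsto-\log\det\Theta+\tr(\Theta\Sigma^\star)$ is minimized at $(\Sigma^\star)^{-1}=\Gamma^\star{\Gamma^\star}^\T$, so $\Gamma^\star_{E^\star}=\Gamma^\star$. Assumption~\ref{ass} with $E=E^\star$ therefore gives $\bar\kappa^{-2}I\preceq\Sigma^\star\preceq\underline\kappa^{-2}I$.

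Write $\Sh=n^{-1}(\Sigma^\star)^{1/2}Z^\T Z(\Sigma^\star)^{1/2}$, where $Z\in\R^{n\times m}$ has independent standard normal entries. For any $s\ge0$, with probability at least $1-2e^{-s^2/2}$, all singular values of $Z$ are within $\sqrt m+s$ of $\sqrt n$ \citep[Theorem~II.13]{DS}. With $s=\sqrt n/4$ and $n\ge16m$, this yields $\frac14\Sigma^\star\preceq\Sh\preceq\frac94\Sigma^\star$. Thus
\[
\Sh\ \succeq\ \frac{1}{4\bar\kappa^2}\,I\ \succeq\ \frac{\underline\kappa^2}{9\bar\kappa^2}\diag(\Sh),
\]
and Lemma~\ref{lem:main} gives \eqref{eq:main}. Items 1 and 2 follow, because their hypotheses imply $n\ge16m$ for large $n$, while $2e^{-n/32}\le64/n$ and $\log m/n\le1\le d_{\max}$.
\end{proof}

\begin{remark}
\citet{XKST} call the quantities in Assumption~\ref{ass} eigenvalues but use them as singular values, and we have followed their use. For a complete super-structure, the eigenvalue reading also yields their rate. Indeed, the eigenvalues of $\Gamma_E^\star$ are its diagonal entries, the reciprocals of the conditional standard deviations of the nodes given their parents. Taking $E$ to be empty, and then to be all edges into $v$, gives $\Sigma^\star_{vv}\le\underline\kappa^{-2}$ and $((\Sigma^\star)^{-1})_{vv}\le\bar\kappa^2$. Summing the latter over $v$ shows that $\Sigma^\star\succeq(m\bar\kappa^2)^{-1}I$. The proof then loses a factor $m$, and $m^3\log m/n=\cO(\sqrt{m^4\log m/n})$ under the hypothesis of item~2.
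\end{remark}

\subsection{On the tightness of the bound and the role of the super-structure}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We first show that Lemma~\ref{lem:main} is nearly tight.

\begin{remark}
Let $X_m=\epsilon_m$ and $X_u=\theta X_m+\epsilon_u$ for $u<m$, with $\theta\ne0$ and $\Omega^\star=I$, and take $\Sh=\Sigma^\star$. Let $U$ be upper triangular with positive diagonal and $UU^\T=(\Sigma^\star)^{-1}$. For $u<v$, the ratio $-U_{uv}/U_{vv}$ is the coefficient of $X_u$ in the regression of $X_v$ on $X_1,\dots,X_{v-1}$. It equals $\theta^2/(1+(v-1)\theta^2)$ if $v<m$, and $\theta/(1+(m-1)\theta^2)$ if $v=m$. So $U$ has $\binom m2$ edges. It minimizes $\ell$ over feasible matrices, and deleting the edge $(u,v)$ raises $\ell$ by $\Sh_{uu}U_{uv}^2>0$. Hence $U$ is a CW minimum for small $\lambda$. Its gap is at least $f(U)-f(\Gamma^\star)=\binom{m-1}2\lambda^2$, while we may take $\rho\to1$ as $\theta\to0$.
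\end{remark}

We next allow an arbitrary super-structure. The proof of \citet{XKST} uses that every absent edge which would not create a cycle has failed the threshold test. An edge outside $\Es$ is never tested, and the resulting loss can be quantified. Let $\Gh$ be the solution of the algorithm, and fix a topological ordering of its graph. Let $F$ consist of the edges of $\Es$ that point forward in this ordering, and define
\[
\delta:=\min\{\ell(\Gamma):\Gamma\text{ feasible},\ E(\Gamma)\subseteq F\}-\min\{\ell(\Gamma):\Gamma\text{ feasible}\}.
\]
If $\Es$ is complete, then $\delta=0$ by \eqref{eq:invariance} and Cholesky factorization.

\begin{proposition}\label{prop:super}
\leavevmode
\begin{enumerate}
\item For any super-structure, and $\rho$ as in Lemma~\ref{lem:main},
$\big|f(\Gh)-f(\Gopt)-\delta\big|\le\binom m2\lambda^2/\rho$.
\item There is a three-node model satisfying Assumption~\ref{ass} with the following property. If $\Es$ is its moral graph, $O=(1,2,3)$, the initial matrix is $I$, and $\lambda\to0$ as $n\to\infty$, then $f(\Gh)-f(\Gopt)\to_P\log(16/15)$.
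\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:super}. By item~1, the rates of Theorem~\ref{thm:main} hold for a restricted run exactly when they hold for $\delta$. By item~2, the condition $E^\star\subseteq\Es$ does not ensure this.

\section{Discussion}

We have shown that coordinate-wise minima are nearly optimal because the ordering of any such minimum already contains a matrix with the likelihood of the optimum. \citet{XKST} asked whether their rate and their sample size requirement could be improved, and Theorem~\ref{thm:main} improves both. The bound of Lemma~\ref{lem:main} can also be computed from the data, since the best $\rho$ is the smallest eigenvalue of the sample correlation matrix.

Since the initial matrix is arbitrary, a run with a sparse super-structure regains the guarantee if it is continued with the complete one. Our results concern objective values only. The dense CW minimum above shows that recovering the true Markov equivalence class requires more than coordinate-wise minimality.

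\appendix

\section{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}

We use spacer steps to identify limit points, as do \citet{HM} and \citet{XKST}. A trace identity then shows that the edge set stabilizes.

After the first loop the iterate is feasible: its diagonal is positive, and the last visited edge of any cycle would have been removed. Let $\Gamma^t$ be the subsequent iterates, indexed by single-entry updates. Then $f(\Gamma^t)$ is non-increasing. Since $\Sh\succ0$, the sublevel sets of $\ell$ are compact sets of matrices with positive diagonal. So the iterates stay in such a set, and $f(\Gamma^t)$ has a finite limit $f_\infty$. A spacer update never adds an edge, and if it removes one, it lowers $f$ by at least $\lambda^2$. Hence, from some time on, only edge updates change the edge set. We discard the earlier iterates.

\emph{Step 1: each recurring edge set has a single limit.} Suppose $E(\Gamma^t)=E$ infinitely often. Then $E$ triggers infinitely many spacer steps. A spacer update that moves the entry $(u,v)$ by $h$ makes the corresponding partial derivative of $\ell$ vanish. By \eqref{eq:convex} at the updated matrix, it lowers $f$ by at least $\Sh_{uu}h^2$, so these moves tend to zero. Choose a subsequence of these spacer steps whose starting matrices converge, and call the limit $\Gamma_E$. Their intermediate matrices also converge to $\Gamma_E$. Therefore $\nabla\ell(\Gamma_E)$ vanishes on $E$ and on the diagonal, and
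\begin{equation}\label{eq:limit}
f_\infty=\ell(\Gamma_E)+\lambda^2|E|.
\end{equation}
For every $t$ with $E(\Gamma^t)=E$, inequality \eqref{eq:convex} at $\Gamma_E$ now gives
\[
f(\Gamma^t)-f_\infty=\ell(\Gamma^t)-\ell(\Gamma_E)\ge\tr\big((\Gamma^t-\Gamma_E)^\T\Sh(\Gamma^t-\Gamma_E)\big).
\]
So the iterates with edge set $E$ converge to $\Gamma_E$.

\emph{Step 2: the edge set stabilizes.} We have $0=\langle\nabla\ell(\Gamma_E),\Gamma_E\rangle=2\tr(\Gamma_E^\T\Sh\Gamma_E)-2m$. Thus $\ell(\Gamma_E)$ is determined by the diagonal of $\Gamma_E$. If the edge set changed infinitely often, some transition from a set $E$ to a set $E'$ with $|E'|=|E|\pm1$ would occur infinitely often. Such a transition leaves the diagonal unchanged, so $\Gamma_E$ and $\Gamma_{E'}$ have the same diagonal by Step~1. Then $\ell(\Gamma_E)=\ell(\Gamma_{E'})$, and \eqref{eq:limit} forces $|E|=|E'|$, a contradiction. So the edge set is eventually a fixed $E$, and $\Gamma^t\to\Gh:=\Gamma_E$.

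\emph{Step 3: the limit is minimal in each visited entry.} Just after its edge update, an entry $(u,v)\in E$ has absolute value at least $\lambda/\Sh_{uu}^{1/2}$. Hence $E(\Gh)=E$. The diagonal entries of $\Gh$ are optimal by convexity, as their partial derivatives vanish. Now let $(u,v)\in\Es$, and suppose that setting $\Gh_{uv}$ to $x$ is feasible. The same change is feasible at all late iterates, since they have the same edge set. Just after an edge update of $(u,v)$, this change cannot lower $f$. The penalties on both sides of that inequality are eventually constant and $\ell$ is continuous, so the inequality passes to the limit. \qed

\section{Proof of Proposition~\ref{prop:super}}\label{app:super}

\textbf{Part 1.} Let $U$ attain the first minimum in the definition of $\delta$. The matrix $U-\Gh$ is supported on $F$ and the diagonal, where \eqref{eq:one} holds by Theorem~\ref{thm:convergence}. Summing over these entries as in \eqref{eq:all} gives $f(\Gh)\le\ell(U)+|F|\lambda^2/\rho$. Also $f(\Gh)\ge\ell(U)$, because $E(\Gh)\subseteq F$. Finally, $f(\Gopt)$ exceeds the second minimum by an amount in $[0,\binom m2\lambda^2]$. Subtracting, and using $|F|\le\binom m2$, proves the claim.

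\textbf{Part 2.} Let $X_3=\epsilon_3$ and $X_u=X_3/2+\epsilon_u$ for $u=1,2$, with $\Omega^\star=\diag(3/4,3/4,1)$. Then $\Sigma^\star$ has unit diagonal, $\Sigma^\star_{13}=\Sigma^\star_{23}=1/2$, and $\Sigma^\star_{12}=1/4$. The moral graph gives $\Es=\{(1,3),(3,1),(2,3),(3,2)\}$. Assumption~\ref{ass} holds because it concerns finitely many invertible matrices.

Write $(x,y,z)$ for the third column of $\Gamma$. It starts at $(0,0,1)$, in the box $K=[-5/4,0]^2\times[3/4,2]$. If $\Sh=\Sigma^\star$, the minimizers of $\ell$ in these three entries satisfy
\[
x^+=-\frac y4-\frac z2,\qquad y^+=-\frac x4-\frac z2,\qquad z^+-\frac1{z^+}=-\frac{x+y}2 .
\]
On $K$, this gives $x^+,y^+\in[-1,-1/16]$ and $z^+\in[1,1.9]$. By uniform continuity, for all $\Sh$ close enough to $\Sigma^\star$ we have $x^+,y^+\in[-5/4,-1/32]$ and $z^+\in[3/4,2]$ on $K$. For small $\lambda$, the values $x^+$ and $y^+$ then pass the threshold. So the first loop inserts $1\to3$ and $2\to3$ before it reaches row~3. By induction over the updates, including spacer updates, the column stays in $K$, both edges remain, and their reversals stay blocked. Hence $F=\{(1,3),(2,3)\}$ with probability tending to one.

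The second minimum in $\delta$ may be taken over upper triangular matrices, and $\ell$ is a sum over columns. The two minima therefore differ only in column~2, which contributes $1+\log\Sh_{22}$ to the first and $1+\log(\Sh_{22}-\Sh_{12}^2/\Sh_{11})$ to the second. Thus $\delta\to_P\log(16/15)$, and Part~1 completes the proof. \qed

\medskip
The same gap remains if the optimum is also restricted to $\Es$. Indeed, $\Gamma^\star$ has its edges in $\Es$, and both $f(\Gamma^\star)$ and $f(\Gopt)$ tend in probability to $\log\det\Sigma^\star+3$.

\end{document}
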